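# Sparse Stochastic Zeroth-Order Global Optimization Costs Exactly One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokolov, Hitschler, Ohta and Riezler showed that the number of active features can replace the dimension $n$ when stochastic zeroth-order (SZO) methods search for a stationary point. We determine how far this replacement extends to global minimization of nonconvex Lipschitz objectives. Suppose that each input activates at most $s\ge2$ known features. For fixed $s$, minimization over the unit ball to accuracy $\epsilon$ takes order $\epsilon^{-s}\min\{\sqrt n,1/\epsilon\}$ rounds of two-point feedback, and $\epsilon^{-2}$ times as many rounds of one-point feedback. The bounds match up to logarithms in general, and up to constants for $n\ge\epsilon^{-2}$. Thus $s$ active features in a large feature space have the complexity exponent of $s+1$ dense features. For the Gaussian smoothing, at scale $\mu$, of discontinuous structured prediction losses, we obtain the minimax complexity $\tilde\Theta(\mu^{-(s+1)}\epsilon^{-2})$.

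## 1 Introduction

Gradient-free methods optimize a function from its values alone, at a cost that grows with the number of parameters [5, 12]. In structured prediction this number can be in the millions, although the loss on any one input depends on few parameters. Sokolov et al. [15] exploit this by perturbing only the active features. With at most $s$ active features per input, their method brings the squared gradient norm of a smoothed objective below $\epsilon$ in $O(s^3/\epsilon^2)$ iterations. This is the bound of [12] for a problem with only $s$ parameters.

A learner ultimately wants a small loss, which a small gradient does not ensure. For global minimization of a Lipschitz function, the dimension appears in the exponent: $s$ dense parameters require order $\epsilon^{-s}$ evaluations [11]. The natural strengthening of [15] would attain this rate with $s$ active features among arbitrarily many.

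We show that this strengthening is false, and that it fails by exactly one dimension. The table gives the minimax number of rounds for fixed $s\ge2$ and 1-Lipschitz losses.

| Number of features | Two-point feedback | One-point feedback |
|---|---|---|
| $n=s$ | $\tilde\Theta(\epsilon^{-s})$ | $\tilde\Theta(\epsilon^{-(s+2)})$ |
| $s+8\le n\le\epsilon^{-2}$ | $\tilde\Theta(\sqrt n\,\epsilon^{-s})$ | $\tilde\Theta(\sqrt n\,\epsilon^{-(s+2)})$ |
| $n\ge\epsilon^{-2}$ | $\Theta(\epsilon^{-(s+1)})$ | $\Theta(\epsilon^{-(s+3)})$ |

The first row is the dense benchmark, and the other two are our contribution. Our lower bound hides a system of parity equations in the rare features. It applies to adaptive randomized algorithms, and its two-point version holds even when sample gradients are available. A nonadaptive multilevel method matches it. We then adapt both arguments to discontinuous losses, whose non-asymptotic analysis is posed as an open problem in [15].

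## 2 Related Work

The exponents for dense Lipschitz optimization are classical, both for exact values [11] and for noisy values [2, 7]. For dense nonconvex stationarity, the upper bound of [8] has recently been complemented by joint lower bounds in dimension and accuracy [17, 18]. Sparsity has been studied in the objective [16], in the perturbations [13], and in the data for convex first-order optimization [4]. To our knowledge, the minimax complexity of nonconvex global optimization in the model of [15] was not known.

The closest upper bound comes from contextual bandits with continuous actions [9], with the active set as context and the weight vector as policy. There are about $\epsilon^{-s}$ distinguishable actions, and the policies have log-covering number about $\epsilon^{-2}$. This gives $\tilde O(\epsilon^{-(s+4)})$ one-point rounds, against the dense lower bound $\epsilon^{-(s+2)}$. We improve both exponents.

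The closest lower bound is that of Saha et al. [14] for bandit losses that depend on one linear form. Their $T^{3/4}$ regret bound uses one active feature per round and corresponds to $s=1$ in our one-point formula. It combines independent problems on disjoint features. For $s\ge2$ that approach gains nothing over the dense bound: $r^{-2}$ blocks of radius $r$ contain only $r^{-2}(r/\epsilon)^s\le\epsilon^{-s}$ cells in total.

Our construction uses overlapping active sets. It borrows the idea of Bogdanov, Obata and Trevisan [1] that a sparse linear system can look satisfiable until a constant fraction of it has been read, together with the standard clause–variable consistency test. Our algorithm uses multilevel differences [3, 6] and, as in [9], importance weighting with median-of-means estimation. The additional step that yields the optimal exponent is a decomposition by the smallest active weight.

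## 3 Sparse Zeroth-Order Global Optimization for Nonconvex Objectives

### 3.1 Problem Statement

Let $f(w)=\mathbb E_x[F(w,x)]$, where $w\in\mathbb R^n$ and $F$ takes values in $[0,1]$. Each input $x$ has an active set $A(x)\subseteq[n]$ of size at most $s$, where $2\le s\le n$. The function $F(\cdot,x)$ depends only on $w_{A(x)}$ and is $L$-Lipschitz in the Euclidean norm, with $L\ge1$.

In each round a fresh input is drawn. The algorithm sees $A(x)$ and evaluates $F(\cdot,x)$ at one or two points of its choice. It must output $\hat w\in\mathbb R^n$ such that, with probability at least $2/3$,
$$f(\hat w)\le\min_{\|w\|\le1}f(w)+\epsilon. \tag{1}$$
Let $N_1$ and $N_2$ be the smallest numbers of rounds that suffice on every instance with one-point and two-point feedback. Other radii reduce to this case by scaling. For $0<\epsilon\le1$, put
$$\eta=\epsilon/L,\qquad D=\min\{\sqrt n,1/\eta\},\qquad \lambda=\ln\frac{e}{\eta D}\ge1 .$$

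The letters $c,C$ denote positive absolute constants, and $c_s,C_s$ may depend on $s$. Their values may change between occurrences. For probability laws we write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the convexity of $H^2$ and the inequalities $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$.

### 3.2 Lower Bound

For large $n$ the idea is as follows. We spend $s-1$ features on selecting one of about $\eta^{-(s-1)}$ cells. The unit ball leaves room for about $\eta^{-2}$ further weights of size $\eta$. Each cell imposes its own parity equations on these weights, and only one cell has a satisfiable system. Testing a cell requires reading a constant fraction of its equations.

The first lemma supplies the equations. Its proof is in the supplementary material.

**Lemma 1.** *Let $M\ge1$, $m=8M$ and $\delta=2^{-14}$. There are indices $i(j,l)\in[M]$, for $j\in[m]$ and $l\in[4]$, such that the group*
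$$\mathcal C=\Big\{\Big(\prod_{l=1}^4\sigma_{i(j,l)}\Big)_{j\in[m]}:\sigma\in\{\pm1\}^M\Big\}$$
*has the following properties.*

*(a) If $\theta$ is uniform on a coset of $\mathcal C$ and $1\le|S|\le\delta m$, then $\mathbb E\prod_{j\in S}\theta_j=0$.*

*(b) There is a coset $\mathcal C'$ whose elements all have Hamming distance more than $m/4$ from $\mathcal C$.*

**Construction.** Let $n\ge s+8$, $0<\rho\le1/128$ and $0<\beta\le1/2$. Set
$$M=\min\Big\{\Big\lfloor\frac{n-s+1}9\Big\rfloor,\big\lfloor(128\rho)^{-2}\big\rfloor\Big\},\qquad m=8M,\qquad q=\Big\lfloor\frac1{128\rho\sqrt M}\Big\rfloor\ge1 .$$
Write $w=(z,v,v')\in\mathbb R^{s-1}\times\mathbb R^m\times\mathbb R^M$, leaving any other coordinates unused.

Let $z_1,\dots,z_K$ be a maximal $2\rho$-separated set in the ball of radius $1/2$ in $\mathbb R^{s-1}$. Comparing volumes gives $K\ge(4\rho)^{-(s-1)}\ge32$. *Cell $k$* is the open ball of radius $\rho$ around $z_k$. Since $mq\ge\sqrt M/(32\rho)$ and $n-s+1\ge n/s$,
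$$Kmq\ge(c/\rho)^s\min\{\sqrt n,1/\rho\}. \tag{2}$$

Assign distinct positions $\mathrm{pos}(b,\tau)\in\{2\rho,4\rho,\dots,32q\rho\}$ to the labels $(b,\tau)\in\{\pm1\}^4\times[q]$. Each cell $k$ has a hidden *table* with $m$ rows. Row $j$ contains an entry $(\theta^k_j,\tau^k_j)\in\{\pm1\}\times[q]$. The sign is the right-hand side of equation $j$, and $\tau^k_j$ determines where that sign can be read.

There are $5m$ *tasks* $e$. Each has an active set $A_e$ and a finite target set $\mathcal T_e\subset\mathbb R^{A_e}$.

- Table task $j$ has active coordinates $(z,v_j)$. Its targets are the points $(z_k,\mathrm{pos}(b,\tau^k_j))$ with $k\in[K]$ and $b_1b_2b_3b_4=\theta^k_j$.
- Consistency task $(j,l)$ has active coordinates $(v_j,v'_{i(j,l)})$. Its targets are all points $(\mathrm{pos}(b,\tau),\rho b_l)$.

We say that $w$ *serves* $e$ if $\mathrm{dist}(w_{A_e},\mathcal T_e)<\rho$. An input $x=(e,\xi)$ consists of a uniform task and an independent uniform $\xi\in[0,1]$. Define
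$$g_e(w)=\big(1-\mathrm{dist}(w_{A_e},\mathcal T_e)/\rho\big)_+,\qquad F(w,x)=\xi-\beta g_e(w)\,\xi(1-\xi). \tag{3}$$
This loss lies in $[0,1]$, is $(\beta/\rho)$-Lipschitz, and has at most $s$ active features. Its mean is $f=\frac12-\frac\beta6\mathbb E_e g_e$.

**Lemma 2.** *Suppose that $\theta^k\in\mathcal C$ and that $\theta^{k'}\in\mathcal C'$ for all $k'\ne k$. Then some $w^*$ in the unit ball satisfies $w^*_{A_e}\in\mathcal T_e$ for every task. Any $w$ whose $z$-part is outside cell $k$ fails to serve at least $1/20$ of the tasks.*

*Proof.* Let $\sigma$ generate $\theta^k$. Take $z=z_k$, $v'=\rho\sigma$ and $v_j=\mathrm{pos}((\sigma_{i(j,l)})_l,\tau^k_j)$. This point meets a target of every task. Its squared norm is at most $\frac14+m(32q\rho)^2+M\rho^2<1$.

For the second claim, if $z$ lies in no cell, all $m$ table tasks are unserved. Otherwise $z$ lies in a unique cell $k'\ne k$. Let $\sigma_i$ be the sign of $v'_i$, with sign $+1$ at zero. If all five tasks of row $j$ are served, then $v_j$ is at distance less than $\rho$ from a unique position $\mathrm{pos}(b,\tau)$. The table task forces $\prod_lb_l=\theta^{k'}_j$, and the consistency tasks force $b_l=\sigma_{i(j,l)}$. Hence the word generated by $\sigma$ agrees with $\theta^{k'}$ in row $j$. By Lemma 1(b), more than $m/4$ rows contain an unserved task. ∎

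**Probes.** Consider an evaluation of table task $j$ at a point where $(z,v_j)$ is at distance less than $\rho$ from $(z_k,\mathrm{pos}(b,\tau))$. It tests one candidate, $a=(\prod_lb_l,\tau)$, for row $j$ of table $k$. The value $g_e(w)$ is a known number $\gamma\in[0,1]$ if the candidate is correct, and zero otherwise. No other evaluation depends on the tables.

It therefore suffices to consider algorithms that freely choose $(k,j,a)$ and use one of two oracles.

- An *exact probe* reports whether $a$ is correct. For this oracle put $\kappa=2$.
- A *noisy probe* returns $\xi-\beta\gamma\mathbf 1\{a\text{ correct}\}\xi(1-\xi)$, with fresh uniform $\xi$ and a chosen $\gamma\in[0,1]$. For this oracle put $\kappa=\beta^2$.

Noisy probes simulate one-point feedback. Exact probes simulate any number of evaluations per input, because the algorithm can draw $(e,\xi)$ itself. Both simulations use at most one probe per evaluation.

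The next lemma shows that a cell cannot be tested cheaply, even by collecting weak evidence about many rows.

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. Suppose that an adaptive procedure makes at most $c_0mq/\kappa$ probes of one table, in which $\tau$ is uniform and independent of $\theta$. Its transcript law for $\theta$ uniform on any coset of $\mathcal C$ is within total variation $1/20$ of its law for $\theta$ uniform on $\{\pm1\}^m$.*

*Proof.* Condition on the procedure's internal randomness. Unmarked expectations refer to a fully uniform table. Let $T_j$ be the number of probes of row $j$, and let $B_j=\mathbb E[\theta_j\mid\text{transcript}]$. We first prove
$$\mathbb E B_j^2\le10\kappa\,\mathbb E T_j/q. \tag{4}$$

Put $t_0=q/(2\kappa)$. Stop the procedure just before it would exceed $t_0$ probes of row $j$. The variable $U=\min\{T_j/t_0,1\}$ is determined by the stopped transcript, which contains at most $t_0U$ probes of that row.

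Let $Q_a$ be the law of the stopped transcript when row $j$ has entry $a$. Let $Q_0$ be its law when every candidate for row $j$ is treated as incorrect. Then
$$H^2(Q_0,Q_a)\le\kappa\,\mathbb E_{Q_0}[\text{number of probes of candidate }a\text{ in row }j]. \tag{5}$$
For exact probes, (5) holds because the two runs agree until $a$ is probed. For noisy probes, condition on the other rows and apply the chain rule for KL divergence. The map $\xi\mapsto\xi-\beta\gamma\xi(1-\xi)$ is an increasing bijection of $[0,1]$. By $\mathrm{KL}\le\chi^2$ and a change of variables, each probe of $a$ contributes at most
$$\int_0^1(1-\beta\gamma(1-2\xi))^2\,d\xi-1\le\beta^2 .$$

Averaging (5) over the $2q$ candidates gives
$$\bar H^2:=\frac1{2q}\sum_aH^2(Q_0,Q_a)\le\frac{\kappa t_0}{2q}\,\mathbb E_{Q_0}U=\frac14\mathbb E_{Q_0}U .$$
Since $0\le U\le1$, convexity and the triangle inequality in $L^2$ give $\sqrt{\mathbb E_{Q_0}U}\le\sqrt{\mathbb EU}+\bar H$. Together these inequalities imply $\bar H^2\le\mathbb EU$.

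Let $Q_\pm$ be the average of the $Q_a$ with sign $\pm$. Let $B'_j$ be the posterior mean of $\theta_j$ given the stopped transcript. Then
$$\mathbb E (B_j')^2=\int\frac{(dQ_+-dQ_-)^2}{2(dQ_++dQ_-)}\le H^2(Q_+,Q_-)\le2H^2(Q_0,Q_+)+2H^2(Q_0,Q_-)\le4\bar H^2 .$$
We have $B_j=B'_j$ unless the run is stopped early, in which case $U=1$. Hence $\mathbb EB_j^2\le5\,\mathbb EU\le5\,\mathbb ET_j/t_0$, which is (4). Summing over $j$ and applying Cauchy–Schwarz yields
$$\mathbb E\|B\|_1\le m\sqrt{10c_0}. \tag{6}$$

Now expand the density of the coset law, relative to the uniform law, as $\sum_S\alpha_S\prod_{j\in S}\theta_j$. Here $\alpha_\emptyset=1$ and $|\alpha_S|\le1$. By Lemma 1(a), $\alpha_S=0$ for $1\le|S|\le\delta m$.

Each answer depends on one row, so under the uniform law the rows remain independent given the transcript. The likelihood ratio of the transcript is therefore $\Lambda=\sum_S\alpha_S\prod_{j\in S}B_j$. Consequently
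$$|\Lambda-1|\le\sum_{t>\delta m}\frac{\|B\|_1^t}{t!}\le\sum_{t>\delta m}\Big(\frac{e\|B\|_1}t\Big)^t .$$
This is at most $1/49$ when $\|B\|_1\le\delta m/(50e)$. For small enough $c_0$, (6) and Markov's inequality show that this event fails with probability at most $1/50$. The total variation distance is thus $\mathbb E(1-\Lambda)_+\le1/49+1/50<1/20$. ∎

**Theorem 1.** *For $s\ge2$, $n\ge s+8$ and $\epsilon\le10^{-5}$,*
$$N_2\ge(c/\eta)^sD,\qquad N_1\ge(c/\eta)^sD\,\epsilon^{-2}.$$
*The first bound also holds for the total number of evaluations when inputs may be reused without limit.*

*Proof.* Take $\beta=200\epsilon$ and $\rho=200\eta$, so that (3) is $L$-Lipschitz. Put $T=c_0mq/\kappa$, and consider an algorithm that makes at most $KT/10$ probes.

Under $P_0$, draw the tables independently, with each $\theta^k$ uniform on $\mathcal C'$ and each $\tau^k$ uniform. Under $P_k$, draw $\theta^k$ from $\mathcal C$ instead. Let $E_k$ be the event that table $k$ is probed at most $T$ times and the $z$-part of the output is outside cell $k$.

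In any run, at most $K/10+1$ of these events fail. Since $K\ge32$, some $k$ has $P_0(E_k)\ge0.85$.

The event $E_k$ can be decided with at most $T$ probes of table $k$: simulate the other tables, and stop before exceeding this budget. Applying Lemma 3 to both $\mathcal C$ and $\mathcal C'$ gives $P_k(E_k)\ge0.75$.

Under $P_k$, Lemma 2 shows that $E_k$ implies $f(\hat w)-f(w^*)\ge\beta/120>\epsilon$. The algorithm therefore fails with probability at least $3/4$ on some fixed instance. Thus more than $c_0Kmq/(10\kappa)$ probes are necessary, and (2) gives the claims. ∎

These instances have a global minimizer in the unit ball, as assumed with radius $R$ in the proof of [15, Corollary 1]. The first bound also holds with sample gradients. Indeed, a point belongs to at most two of the closed $\rho$-balls around possible targets, so two exact probes determine $F(\cdot,x)$ on a neighborhood of it.

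The theorem also explains why we bound the largest active set. Take $L=1$ and a small constant accuracy $\epsilon_1$. Draw from the hard instance with $s=\lfloor\epsilon_1\bar n/\epsilon\rfloor$ with probability $\epsilon/\epsilon_1$, and otherwise return a constant loss. The expected number of active features is at most $\bar n$, but accuracy $\epsilon$ requires $2^{\Omega(\bar n/\epsilon)}$ evaluations as $\epsilon\to0$.

### 3.3 Convergence Analysis

The matching algorithm rests on a tradeoff. Few grid points in $\mathbb R^s$ have a small coordinate. At the remaining grid points only large weights are involved, and a unit vector has few large weights.

Pad every active set to size exactly $s$. If $n\le\eta^{-2}$, let $J=[n]$. Otherwise let $J$ be the union of the active sets of $N_0=\lceil(40/\eta)^2\rceil$ inputs. In both cases $|J|\le1601sD^2$. Let $W$ be the set of vectors in the unit ball that are supported on $J$.

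**Lemma 4.** *With probability at least $0.9$, $\min_Wf\le\min_{\|w\|\le1}f+\epsilon/4$.*

*Proof.* Only the sampled case needs proof. Let $w^*$ be a minimizer and let $p_i=\Pr(i\in A(x))$. Setting the coordinates of $w^*$ outside $J$ to zero increases $f$ by at most $L\big(\sum_{i\notin J}p_i(w_i^*)^2\big)^{1/2}$. Since $p_i(1-p_i)^{N_0}\le1/N_0$, this quantity has expectation at most $L/\sqrt{N_0}\le\epsilon/40$. Apply Markov's inequality. ∎

Put $h_\ell=2^\ell\eta/(4\sqrt s)$ for $\ell\ge0$. Let $[w]_\ell$ round every coordinate toward zero to a multiple of $h_\ell$. Then $[[w]_\ell]_{\ell+1}=[w]_{\ell+1}$, and sparsity gives $|f(w)-f([w]_0)|\le\epsilon/4$.

Consider all pairs $\ell,i\ge0$ with $r:=h_{\ell+i}\le1$, and write $t=\ell+i$. Partition the points of $h_\ell\mathbb Z^s$ in the unit ball into the sets
$$G_{\ell,0}=\{a:\min_j|a_j|<2h_\ell\},\qquad G_{\ell,i}=\{a:r\le\min_j|a_j|<2r\}\quad(i\ge1).$$
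Empty sets are ignored. Obtain $v_{\ell,i}(w)$ from $[w]_\ell$ by setting all coordinates of absolute value below $r$ to zero. Let $V_{\ell,i}=\{v_{\ell,i}(w):w\in W\}$.

On any active set, the restriction of $[w]_\ell$ belongs to $G_{\ell,i}$ if and only if that of $v_{\ell,i}(w)$ does. When this happens, the restrictions coincide. Since $[w]_\ell=0$ for $h_\ell>1$, telescoping gives, for $w\in W$,
$$f([w]_0)-f(0)=\sum_{\ell,i}f_{\ell,i}(v_{\ell,i}(w)), \tag{7}$$
where
$$f_{\ell,i}(v)=\mathbb E_x\Big[\big(F(v,x)-F([v]_{\ell+1},x)\big)\mathbf 1\{v_{A(x)}\in G_{\ell,i}\}\Big].$$

The next lemma quantifies the tradeoff. Its proof is in the supplementary material.

**Lemma 5.** *With $t=\ell+i$ and $r=h_t\le1$,*
$$|G_{\ell,i}|\le C^s2^{i-\ell}\eta^{1-s},\qquad \ln|V_{\ell,i}|\le C\min\{sD^2,r^{-2}\}(\lambda+t).$$

We use the median-of-means guarantee [10, Theorem 2] in the following form. For i.i.d. variables of variance at most $\sigma^2$ and for $\zeta\le1/2$, a sample of size $C(1+\sigma^2/\alpha^2)\ln(1/\zeta)$ estimates the mean to within $\alpha$ with probability at least $1-\zeta$.

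> **Algorithm 1: Multilevel sparse search**
>
> 1. Form $J$ and $W$.
> 2. For each pair $(\ell,i)$, repeat for the number of rounds specified below:
>    - Observe $A(x)$, draw $a$ uniformly from $G_{\ell,i}$, and place it on the coordinates $A(x)$.
>    - Evaluate $F(a,x)$ and $F([a]_{\ell+1},x)$.
>    - For all $v\in V_{\ell,i}$, record $Z(v)=|G_{\ell,i}|\,\mathbf 1\{v_{A(x)}=a\}\big(F(a,x)-F([a]_{\ell+1},x)\big)$.
> 3. Let $\hat f_{\ell,i}(v)$ be the median-of-means estimate from these records.
> 4. Return $[w]_0$, where $w\in W$ minimizes $\sum_{\ell,i}\hat f_{\ell,i}(v_{\ell,i}(w))$.

**Theorem 2.** *For $n\ge s\ge2$ and $\epsilon\le1$,*
$$N_2\le(C/\eta)^sD\lambda^4,\qquad N_1\le(C/\eta)^sD\lambda^4\epsilon^{-2}.$$

*Proof.* Condition on $J$. The variable $Z(v)$ has mean $f_{\ell,i}(v)$. By Lemma 5,
$$\mathbb EZ(v)^2\le|G_{\ell,i}|L^2sh_\ell^2\le C^s2^t\eta^{1-s}\epsilon^2. \tag{8}$$

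Let $t^*=\log_2(1/(\eta D))$ and $d_t=|t-t^*|$. At most $t+1$ pairs have $\ell+i=t$. Since $t^*\le2\lambda$,
$$t+1\le\lambda+t\le3\lambda(1+d_t). \tag{9}$$
Estimate each $f_{\ell,i}(v)$ to accuracy $\epsilon_t=c\,\epsilon\,2^{-d_t/4}/\lambda$, with failure probability $4^{-t}/(20|V_{\ell,i}|)$. All estimates succeed with probability at least $0.9$. For small enough $c$, (9) gives $\sum_t(t+1)\epsilon_t\le\epsilon/4$.

On this event, (7) is estimated to within $\epsilon/4$ uniformly over $W$. Minimizing the estimate loses at most $\epsilon/2$. Rounding and Lemma 4 lose $\epsilon/4$ each. Hence (1) holds with probability at least $0.8$.

It remains to count rounds. Put $\omega=2^t\eta D=2^{t-t^*}$, so that $r^{-2}=16sD^2/\omega^2$. By (8) and Lemma 5, one pair needs at most
$$C^s2^t\eta^{1-s}\cdot\lambda^22^{d_t/2}\cdot D^2\min\{1,\omega^{-2}\}(\lambda+t)=C^s\eta^{-s}D\,\lambda^2(\lambda+t)\,2^{-d_t/2}$$
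rounds. Summing over pairs with (9) gives $(C/\eta)^sD\lambda^4$. This also covers the $N_0$ initial rounds, because $s\ge2$.

For one-point feedback, use only $\ell=0$ and omit the subtracted loss from $Z$ and $f_{0,i}$. The terms then sum to $f([w]_0)$. Their estimators have second moment at most $|G_{0,i}|\le C^s2^t\eta^{1-s}$. This is (8) without the factor $\epsilon^2$, and the rest of the proof is unchanged. ∎

For $n\ge\eta^{-2}$ we have $D=1/\eta$ and $\lambda=1$, so no logarithm remains.

**Corollary 1.** *For $s\ge2$, $\epsilon\le10^{-5}$ and $n\ge\max\{s+8,(L/\epsilon)^2\}$, both $N_2$ and $\epsilon^2N_1$ lie between $(cL/\epsilon)^{s+1}$ and $(CL/\epsilon)^{s+1}$.*

For $n=s$, Theorem 2 gives $N_2\le(C/\eta)^s\ln^4(e/\eta)$. The sparse problem is therefore polynomially harder than the dense problem with the same number of active features.

## 4 Bounds for Bandit Structured Prediction

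**Linear Structured Prediction Models.** Consider a task loss $\Delta\in[0,1]$ under maximum-a-posteriori (MAP) prediction:
$$F(w,x)=\Delta(x,\hat y(x,w)),\qquad \hat y(x,w)=\operatorname*{argmax}_y\{\psi(x,y)+w^\top\phi(x,y)\}. \tag{10}$$
This is the criterion of [15] with a fixed base score $\psi$, such as that of a frozen model. The loss is discontinuous in $w$. As in [15], we use the smoothed objective $f_\mu(w)=\mathbb E[F(w+\mu\bar u,x)]$, where $\bar u$ is standard Gaussian on the active features. The algorithm evaluates $F$ itself.

**Theorem 3.** *Fix $s\ge2$ and let $\mu,\epsilon\le c_s$. Consider problem (1) for $f_\mu$.*

*(a) If $n\ge\mu^{-2}$, every algorithm needs at least $c_s\mu^{-(s+1)}\epsilon^{-2}$ evaluations on some instance of (10), even with unlimited reuse of inputs.*

*(b) For every $n$ and all measurable losses in $[0,1]$ with at most $s$ active features, $C_s\mu^{-(s+1)}\epsilon^{-2}\ln^7(1/(\mu\epsilon))$ rounds of one-point feedback suffice.*

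*Proof of (a).* Use the construction of Section 3.2 with $\rho=60s\mu$ and $\beta=200\epsilon$. Replace $g_e$ by the indicator of the union of the cubes
$$a+\big[-\rho/(4\sqrt s),\ \rho/(4\sqrt s)\big)^{A_e},\qquad a\in\mathcal T_e .$$

We first realize this indicator by MAP prediction. For an active coordinate $i$, list the endpoints $t_1<\dots<t_p$ of the cubes around all possible targets. This list does not depend on the tables. Give the output a component $y_i\in\{0,\dots,p\}$ with score $y_iw_i-\sum_{l\le y_i}t_l$, and add these scores over $i\in A_e$. With ties broken upward, $\hat y_i$ counts the endpoints that are at most $w_i$. Thus $g_e(w)$ is a function $\tilde g_e(\hat y)$ of the prediction.

Let each input carry an independent uniform $\xi_y$ for every output $y$, and put
$$\Delta(x,y)=\xi_y-\beta\tilde g_e(y)\,\xi_y(1-\xi_y).$$
Repeating an output on the same input repeats its answer. Every other evaluation is simulated by at most one noisy probe.

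By Markov's inequality, $\|\mu\bar u\|\ge\rho/(4\sqrt s)$ has probability at most $1/225$. The smoothed $g_e$ is therefore at least $1-1/225$ at a target, and at most $1/225$ if $e$ is unserved. By Lemma 2, an output outside the correct cell has error at least
$$\frac\beta6\Big(\frac1{20}-\frac2{225}\Big)>\epsilon .$$
The proof of Theorem 1 now shows that more than $c_0Kmq/(10\beta^2)$ probes are necessary. Apply (2).

*Proof of (b).* The smoothed sample loss $\mathbb E_{\bar u}F(w+\mu\bar u,x)$ is $(1/\mu)$-Lipschitz. Apply Lemma 4, decomposition (7) and Lemma 5 to it, with $\eta=\mu\epsilon$. We only need to replace the estimator $Z$.

For a pair $(\ell,i)$, let
$$S=\{a\in[-2,2]^s:\min_j|a_j|\le2r+\mu\}.$$
Its volume is at most $C_s(r+\mu)$. Let $\varphi_a$ be the density of $\mathcal N(a,\mu^2I)$, and let $\pi$ be the average of $\varphi_a$ over $a\in S$.

Suppose that $a\in G_{\ell,i}$, and put $a'=[a]_{\ell+1}$. Both $a+[-\mu,\mu]^s$ and $a'+[-\mu,\mu]^s$ lie in $S$. By Jensen's inequality, the average of $\varphi_{a+b}$ over $b\in[-\mu,\mu]^s$ is at least $e^{-s/2}\varphi_a$, and likewise for $a'$. Hence
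$$\varphi_a+\varphi_{a'}\le\Gamma\pi,\qquad \Gamma=C_s(r+\mu)\mu^{-s}.$$

Draw $o\sim\pi$ and evaluate $F(o,x)$. For $v\in V_{\ell,i}$, write $a=v_{A(x)}$ and record
$$Z(v)=\mathbf 1\{a\in G_{\ell,i}\}\,F(o,x)\,\frac{\varphi_a(o)-\varphi_{a'}(o)}{\pi(o)}.$$
This is unbiased for the corresponding term of (7). Since $\|a-a'\|^2\le sr^2$,
$$\mathbb EZ(v)^2\le2\Gamma\max_{a\in G_{\ell,i}}H^2(\varphi_a,\varphi_{a'})\le2\Gamma\min\Big\{2,\frac{sr^2}{2\mu^2}\Big\}\le C_sr^2\mu^{-(s+1)}.$$

Lemma 5 gives $\ln|V_{\ell,i}|\le C_sr^{-2}\ln(1/\eta)$, so the powers of $r$ cancel. There are $P\le C_s\ln^2(1/\eta)$ pairs. Estimate each term to accuracy $\epsilon/(4P)$ with failure probability $1/(10P|V_{\ell,i}|)$. Using $r^{-2}\le C_s\eta^{-2}$, the total number of rounds is at most
$$N_0+C_sP\big(\eta^{-2}+P^2\mu^{-(s+1)}\epsilon^{-2}\big)\ln(1/\eta).$$
This is within the stated bound. The error analysis of Theorem 2 completes the proof. ∎

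**Feedback Complexity.** For Lipschitz losses, a second evaluation on the same input saves a factor of order $\epsilon^{-2}$. For the MAP losses (10), Theorem 3 shows that it saves at most logarithmic factors in the worst case.

## 5 Conclusion

Known active sets make nonconvex global optimization possible at a cost independent of the total number of features. That cost is nevertheless larger than for a dense problem with $s$ parameters. It grows as $\sqrt n$ until it has gained exactly one power of the inverse accuracy. The same exponent $s+1$ governs the dependence on the smoothing scale for discontinuous structured prediction losses.

These results concern global optimality and do not contradict the stationarity bound of [15]. They count evaluations only, and the final minimization in Algorithm 1 is exhaustive. We have not determined the optimal constants in the bases of the exponentials, or whether the logarithmic factors in Theorems 2 and 3 are needed.

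## Supplementary Material

### A Deferred Proofs

**Proof of Lemma 1.** Choose all indices independently and uniformly. Fix $S$ of size $t$ with $1\le t\le\delta m$, and note that $2t\le M$. For uniform $\sigma$, the product $\prod_{j\in S}\prod_l\sigma_{i(j,l)}$ has mean zero unless every index occurs an even number of times. In that case the $4t$ indices lie in a set of size $2t$. The probability that this happens for some $S$ of size $t$ is at most
$$\binom mt\binom M{2t}\Big(\frac{2t}M\Big)^{4t}\le\Big(\frac{256e^3t}m\Big)^t\le3^{-t}.$$
These probabilities sum to at most $1/2$, so some choice of indices satisfies (a) for $\mathcal C$. Passing to a coset multiplies each product by a fixed sign, which preserves (a).

By Hoeffding's inequality, a uniform word is within distance $m/4$ of a fixed word with probability at most $e^{-m/8}=e^{-M}$. Since $|\mathcal C|\le2^M$, some word is at distance more than $m/4$ from all of $\mathcal C$. Its coset satisfies (b). ∎

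**Proof of Lemma 5.** The unit ball of $\mathbb R^k$ has volume at most $(5/\sqrt k)^k$. Placing a cube of side $h$ around each grid point gives
$$\big|\{a\in h\mathbb Z^k:\|a\|\le1\}\big|\le\Big(5+\frac5{h\sqrt k}\Big)^k. \tag{11}$$

A point of $G_{\ell,i}$ has a coordinate of absolute value below $2^{i+1}h_\ell$. There are at most $s2^{i+2}$ choices for this coordinate and its value. By (11), the other coordinates have at most $(5+30/(2^\ell\eta))^{s-1}$ choices. Bound $s-2$ of these factors by $35/\eta$. Since $2^\ell\eta\le4\sqrt s$, the last factor is at most $50\sqrt s/(2^\ell\eta)$. This proves the first inequality.

For the second, put $d=\lceil1601sD^2\rceil\ge|J|$ and $k=\min\{d,\lfloor r^{-2}\rfloor\}\ge1$. Every vector in $V_{\ell,i}$ has norm at most one and at most $k$ nonzero coordinates. Choosing a set of $k$ coordinates that contains its support and applying (11) gives
$$\ln|V_{\ell,i}|\le k\ln\frac{ed}k+k\ln\Big(5+\frac5{h_\ell\sqrt k}\Big).$$
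Since $\eta D\le1$, we have $k\ge sD^24^{-t}$. Therefore $d/k\le C4^t$ and $1/(h_\ell\sqrt k)\le2^{t+2}/(\eta D)$. Both logarithms are at most $C(\lambda+t)$. Finally, $k\le C\min\{sD^2,r^{-2}\}$, which proves the claim. ∎
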